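# How Local Is the Quadratic Convergence of Stochastic Gradient Descent with Adaptive Step Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with step size $W^TW$ inverts an $n\times n$ matrix $X$ at a locally quadratic rate. We ask how small $\|W_0X-I\|$ must be in the spectral norm, and show that the answer depends on how the examples are sampled. The radius of convergence is $\Theta(1/\log n)$ for a cyclic order, $\Theta(1/\log\log n)$ for random sampling with or without replacement, and $\Theta(1)$ for the best data-dependent order. Beyond the first two radii the iterates can diverge to infinity, even for nearly orthogonal $X$. We also show that sampling with replacement, previously associated with a linear rate, converges doubly exponentially. For almost every initialization that converges, the number of correct digits doubles exactly once per coupon-collector round.

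## 1 Introduction

A local convergence theorem is useful to the extent that its neighborhood can be reached. Radhakrishnan, Belkin and Uhler (2021) showed that stochastic gradient descent (SGD) on $\frac12\|I-WX\|_F^2$, with right-multiplicative step size $W^TW$, converges quadratically near $X^{-1}$ if each epoch passes once through the columns $X_1,\dots,X_n$. When step $t$ uses example $i_t$, their update is
$$W_t=W_{t-1}+(e_{i_t}-W_{t-1}X_{i_t})X_{i_t}^TW_{t-1}^TW_{t-1}.$$
We determine the size of this neighborhood and how it depends on the sequence $(i_t)$.

Throughout, $X$ is invertible, $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the Euclidean norm. Put $M_t=W_tX$ and $E_t=M_t-I$. The update becomes
$$M_t=(I-u_tm_t^T)M_{t-1},\qquad m_t=M_{t-1}e_{i_t},\qquad u_t=m_t-e_{i_t}.\tag{1}$$
Since $X$ has disappeared, the answer can depend only on $n$ and on the sampling rule.

**Example (One Batch versus One Epoch).** A full-batch step sends $E$ to $-E(E+E^T+E^TE)$. Full-batch descent therefore converges whenever $\|E_0\|<\sqrt2-1$, in every dimension. One epoch of SGD in the order $1,\dots,n$ sends $E$ to
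$$-E\big(2\operatorname{diag}(E)+\operatorname{low}(E^T)\big)+\text{terms of degree at least }3,$$
where $\operatorname{low}$ keeps the entries strictly below the diagonal. This truncation can multiply a norm by a factor of order $\log n$, which suggests that the neighborhood shrinks with $n$. The quadratic term alone cannot decide this, because at distance $1/\log n$ the higher terms are no longer negligible.

Define the *radius* of a sampling rule as the supremum of those $r$ for which $\|E_0\|<r$ guarantees $E_t\to0$ with probability at least $1/2$. We prove the following.

| Sampling rule | Radius |
|---|---|
| Cyclic order | $\Theta(1/\log n)$ |
| Worst sequence that uses every example infinitely often | $\Theta(1/\log n)$ |
| Random reshuffling | $\Theta(1/\log\log n)$ |
| Uniform sampling with replacement | $\Theta(1/\log\log n)$ |
| Best data-dependent permutation in each epoch | $\Theta(1)$ |

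Section 2 reviews related work. Sections 3, 4 and 5 treat arbitrary, random and data-dependent orders. Section 6 finds the exact order of convergence, and Section 7 lists what remains open. Proofs are in the appendices.

## 2 Related Work

The closest work is that of Radhakrishnan et al. (2021), whose stochastic theorem leaves the neighborhood unspecified. They also remark that quadratic convergence requires equal counts of the examples in each epoch, and they associate independent sampling with a linear rate. Theorems 1 and 5 show that equal counts are unnecessary.

The Newton–Schulz iteration (Schulz, 1933) squares the residual and has radius $1$, but uses all of $X$ at each step. The randomized inversion methods of Gower and Richtárik (2017) and Gower et al. (2018) converge globally, with linear rate guarantees. We know of no earlier matching bounds on the radius of (1).

Triangular truncation has norm asymptotic to $\pi^{-1}\log n$ (Angelos et al., 1992). Oswald (1994) used it to bound the rate of cyclic SOR. Oswald and Zhou (2017) proved an averaged bound for shuffled SOR. Following a suggestion of Kashin, they also used recursive paving to find an order with bounded truncation, and Theorem 4 adapts that argument. These results concern a fixed matrix and a linear iteration. Here the matrix being truncated is generated by the algorithm and depends on the order, and the order decides whether the method converges at all.

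We borrow several other ideas. Our run norm is a discrete version of the atomic space $U^2$ (Koch and Tataru, 2005). The dyadic decomposition is that of Rademacher and Menshov; see Lewko and Lewko (2012) for its variational form. The depth labels in Section 4 resemble the dependence depth of Blelloch et al. (2012). Using many small blocks to force a rare event is familiar from Seginer (2000). Section 6 uses the Green function of a superattracting fixed point (Hubbard and Papadopol, 1994).

## 3 SGD with an Arbitrary Order

We replace epochs by *rounds*. Let $T_0=0$, and let $T_{k+1}$ be the first time by which every example has been used since time $T_k$. A round may contain any number of repetitions. Put $\lambda_n=\lceil\log_2(n+1)\rceil+2$.

**Theorem 1.** *Let $\|E_0\|\le1/(800\lambda_n)$. For every sequence of examples, $\|E_t\|\le4\|E_0\|$ for all $t$, and every completed round satisfies*
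$$\|E_{T_{k+1}}\|\le100\lambda_n\|E_{T_k}\|^2\le\tfrac18\|E_{T_k}\|.$$

The proof is in Appendix A. Like our other convergence proofs, it reduces the iteration to two triangular matrices. For the first $T$ steps, define
$$U=[u_1\cdots u_T],\quad J=[e_{i_1}\cdots e_{i_T}],\quad L=\operatorname{low}(J^TU),\quad G=\operatorname{low}(U^TU).$$

Repetitions make $\|J\|$ large, so we use a norm that discounts them. A *run* is a set of the form $\{t\in[t_1,t_2]:i_t=j\}$. An *atom* is a vector $\sum_\rho y_\rho\mathbf 1_\rho\in\mathbb R^T$, where the $\rho$ are disjoint runs and $\sum|y_\rho|^2\le1$. The *run norm* $\|\cdot\|_*$ has as its unit ball the convex hull of the atoms. For a matrix with $T$ rows, put $\|Y\|_*=\max_{|y|\le1}\|Yy\|_*$. Directly from the definition,
$$\|Y\|_*\le\|Y\|,\qquad\|YB\|_*\le\|Y\|_*\|B\|,\qquad\|J^T\|_*\le1.$$

Let $\varepsilon=\|E_0\|$, which we may assume positive, and let $a=8\varepsilon$. Let $\tau$ be the first $t$ at which $\|E_t\|$ or $\|[u_1\cdots u_t]\|$ exceeds $4\varepsilon$. If $T\le\tau$, then $|u_t|\le\|E_{t-1}\|\le a/2$ for all $t\le T$, and $\|U\|\le a$.

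**Proposition 1.** *Let $\lambda\ge1$ and $\varepsilon\le1/(800\lambda)$. Suppose that $T\le\tau$ is finite and*
$$\|L\|_*\le\lambda a,\qquad\|G\|\le\lambda a.\tag{2}$$
*Then $T<\tau$. If every example has been used by time $T$, then $\|E_T\|\le100\lambda\varepsilon^2$.*

This is proved in Appendix B. The next theorem (Appendix C) shows that the logarithm in Theorem 1 is necessary.

**Theorem 2.** *For all large $n$ there is a nonempty open set of initializations with $\|E_0\|\le(\pi+o(1))/\log n$ on which $\|E_t\|\to\infty$ for every sequence of examples that begins with $1,2,\dots,n$.*

**Remarks.** The matrices $M_0$ in the proof lie within $O(1/n)$ of an orthogonal matrix. Taking $W_0=I$, we see that cyclic SGD can diverge on a matrix with condition number $1+O(1/n)$ whose distance from the identity tends to zero. Full-batch descent converges quadratically from the same point.

## 4 SGD with a Random Order

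*Random reshuffling* uses an independent uniform permutation in each epoch. *Sampling with replacement* draws the $i_t$ independently and uniformly.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for either rule and all large $n$, the following hold.*

*(a) If $\|E_0\|\le c/\log\log n$, then with probability at least $1-1/n$ we have $E_t\to0$ and $\|E_{T_k}\|\le2^{-2^k}$ for all $k$.*

*(b) There is an initialization with $\|E_0\|\le(\pi+o(1))/\log\log n$ for which $\|E_t\|\to\infty$ with probability at least $1-1/n$.*

The proof is in Appendix D. Part (a) rests on the following estimate (Appendix E), which needs only that the next example be hard to predict.

**Proposition 2.** *Let $a\le1$ and $0<\beta<1$. Suppose that $\mathbb P(i_t=i\mid i_1,\dots,i_{t-1})\le p_t$ for all $i$ and all $t\le\bar T$, where $\bar T$ and the $p_t$ are deterministic. Put*
$$\Lambda=\sum_{t\le\bar T}p_t,\qquad K=\lceil\log_2(5\bar T/\beta)\rceil,\qquad\lambda=\lceil\log_2(K+16\Lambda K^3)\rceil+4.$$
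*For any stopping time $T\le\min(\bar T,\tau)$, the bounds (2) hold with probability at least $1-\beta$.*

**Intuition for the Double Logarithm.** Truncation costs the logarithm of the number of stages that must be performed one after another. In a random order, chains of strongly interacting steps have polylogarithmic length. The steps can therefore be regrouped into polylogarithmically many stages. This reverses the order of some weak interactions, and a matrix martingale inequality controls their total effect.

**Remarks.** Part (b) also holds for any data-independent rule whose epochs are permutations, whatever their distribution. Uniform reshuffling thus has the largest radius among such rules, up to a constant factor.

## 5 SGD with a Data-Dependent Order

If the order may depend on the current residual, the dimension disappears.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, whenever $\|E_0\|\le c$, some permutation of the examples gives $\|E_n\|\le C\|E_0\|^2\le\frac18\|E_0\|$.*

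The proof is in Appendix F. Applying the theorem in each epoch gives quadratic convergence from a ball of constant radius. No rule has radius above $1$, since $M=0$ is a fixed point.

## 6 What Is the Exact Order of Convergence?

With replacement, a round has expected length $nH_n$, where $H_n=\sum_{j\le n}1/j$. A typical example is used about $\log n$ times in a round, so one might hope that a round does better than squaring the error. It does not. Let $N(t)$ be the number of rounds completed by time $t$.

**Theorem 5.** *Fix any sequence that uses every example infinitely often. For Lebesgue-almost every $W_0$ such that $E_t\to0$,*
$$\log_2\log\frac1{\|E_t\|}=N(t)+O(1)\qquad(t\to\infty).$$
*Under sampling with replacement, for almost every $W_0$ and almost surely on the event $E_t\to0$,*
$$\lim_{t\to\infty}\frac1t\log_2\log\frac1{\|E_t\|}=\frac1{nH_n}.$$

The proof is in Appendix G.

**Remarks.** The corresponding limit for cyclic or reshuffled epochs is $1/n$. Sampling with replacement therefore costs exactly a factor $H_n$ in the asymptotic number of steps. For $n=1000$, the digits double only once every $7.5n$ steps or so. This may explain why the rate looks linear in the experiments of Radhakrishnan et al. (2021).

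## 7 Discussion

We found the radius of adaptive SGD, up to absolute constants, for cyclic, arbitrary, random and data-dependent orders. We also found its exact order of convergence. Randomness enlarges the radius, while the time needed to see every example sets the rate.

Three questions remain. We have not determined the leading constants of the radii. Theorem 4 is an existence statement, and we do not give a cheap way to find its order. Finally, if one random permutation is reused in all epochs, our results place the radius between orders $1/\log n$ and $1/\log\log n$ without locating it.

## A Proof of Theorem 1

Define the $T\times T$ matrix $D$ by $(Dh)_t=h_t-h_{t^-}$, where $t^-$ is the previous step that used example $i_t$. The second term is omitted if there is no such step.

Call a labeling $\ell:\{1,\dots,T\}\to\{0,\dots,q-1\}$ *admissible* if it is nondecreasing along the uses of each example. For a $T\times T$ matrix $H$, let $H^\ell$ keep only the entries $(t,s)$ with $\ell(s)<\ell(t)$.

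**Lemma 1.**

*(a) $|g^TDh|\le2\|g\|_*\|h\|_*$. Hence $\|Y_1^TDY_2\|\le2\|Y_1\|_*\|Y_2\|_*$ for matrices.*

*(b) If the vectors $h_w$ are supported on disjoint time intervals, then $\|\sum h_w\|_*^2\le\sum\|h_w\|_*^2$.*

*(c) For admissible $\ell$, $\|(J^TU)^\ell\|_*\le\lceil\log_2q\rceil\|U\|$ and $\|(U^TU)^\ell\|\le\lceil\log_2q\rceil\|U\|^2$.*

*Proof.* (a) It suffices to treat two atoms. For any run $\rho$, both $D\mathbf 1_\rho$ and $D^T\mathbf 1_\rho$ have $\ell_1$ norm at most $2$. For two families of disjoint runs, the matrix $(\mathbf 1_\rho^TD\mathbf 1_{\rho'})$ thus has absolute row and column sums at most $2$. Its norm is at most $2$.

(b) Write $h_w$ as $\|h_w\|_*$ times the mean of a random atom. We may restrict this atom to the interval of $h_w$. The sum of the scaled atoms is then $(\sum\|h_w\|_*^2)^{1/2}$ times an atom.

(c) A pair $\ell(s)<\ell(t)$ determines a unique dyadic interval $Q$ with $\ell(s)$ in its left half and $\ell(t)$ in its right half. Let $P_Q^-$ and $P_Q^+$ project onto the steps whose labels lie in these halves. Then $H^\ell=\sum_QP_Q^+HP_Q^-$, and the intervals have $\lceil\log_2q\rceil$ possible lengths.

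Fix one length. By admissibility, $\sum_QP_Q^+J^TUP_Q^-y$ is a combination of indicators of disjoint runs. Its squared coefficients sum to at most $\sum_Q|UP_Q^-y|^2\le\|U\|^2|y|^2$. The blocks $P_Q^+U^TUP_Q^-$ occupy disjoint rows and disjoint columns, so their sum has norm at most $\|U\|^2$. Now sum over the lengths. ∎

*Proof of Theorem 1.* Take a finite $T\le\tau$. Split the steps into consecutive windows, closing a window as soon as its sum of $|u_s|^2$ reaches $a^2$. Each window has sum at most $2a^2$. Since $\|U\|_F^2\le na^2$, there are at most $n+1$ windows. Label each step by its window.

The matrix $L-(J^TU)^\ell$ is block diagonal. Its column $s$ equals $(u_s)_j$ on the run of later uses of $j$ in the same window, so this column has run norm at most $|u_s|$. By Cauchy–Schwarz and Lemma 1(b), $\|L-(J^TU)^\ell\|_*\le\sqrt2a$. The matrix $G-(U^TU)^\ell$ is also block diagonal, and each block has Frobenius norm at most $2a^2$.

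Lemma 1(c) now gives (2) with $\lambda=\lambda_n$. Proposition 1 shows that $\tau=\infty$ and gives the bound for the first round. Restart the argument at each $T_k$. ∎

## B Proof of Proposition 1

Put $\eta=\lambda a$, so that $a\le\eta\le1/100$. Let $\Delta$ be diagonal with entries $\Delta_t=u_t^Tm_t$. Then $\|\Delta\|\le a$ and $\|L-\Delta\|_*\le2\eta$. Let $A=\operatorname{low}(U^TJ)$. The matrix $J^TU-L-A^T$ is diagonal with norm at most $a$, so $\|A^T\|_*\le3\eta$.

**Three identities.** Since $\Delta_t\ne1$, the matrices $M_0,\dots,M_T$ are invertible. Put $Z_t=I-M_t^{-T}$. We have $M_{t-1}^{-1}u_t=Z_{t-1}^Te_{i_t}$, so the Sherman–Morrison formula gives
$$Z_t=Z_{t-1}-m_tv_t^T,\qquad(1-\Delta_t)v_t^T=e_{i_t}^TZ_{t-1}.$$
Let $V$ have rows $v_t^T$. Substitute $Z_{t-1}=Z_0-\sum_{s<t}(e_{i_s}+u_s)v_s^T$ in the second equation. Because $(D^{-1})_{ts}=\mathbf 1[s\le t,\ i_s=i_t]$, we obtain $(D^{-1}+L-\Delta)V=J^TZ_0$. That is,
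$$V=DY,\qquad Y=J^TZ_0-(L-\Delta)V.\tag{3}$$
Next, $u_t^T=m_t^TZ_{t-1}=(1-\Delta_t)v_t^T+u_t^TZ_{t-1}$. The same substitution gives
$$U^T=U^TZ_0+(I-\Delta-G)V-ADY.\tag{4}$$
Finally, $Z_T=Z_0-JV-UV$, so (3) gives
$$Z_T=(I-JDJ^T)Z_0+JD(L-\Delta)V-UV.\tag{5}$$
Here $JDJ^T$ is the coordinate projection onto the examples that have been used.

**Estimates.** We have $\|Z_0\|\le\varepsilon/(1-\varepsilon)\le1.01\varepsilon$. By (3) and Lemma 1(a), $\|V\|\le2\|Y\|_*$ and $\|Y\|_*\le1.01\varepsilon+4\eta\|Y\|_*$. Thus $\|Y\|_*\le1.1\varepsilon$ and $\|V\|\le2.2\varepsilon$. By (4),
$$(1-1.01\varepsilon)\|U\|\le2.2(1+2\eta)\varepsilon+6.6\eta\varepsilon,$$
so $\|U\|\le3\varepsilon$.

The last two terms of (5) have total norm at most $(4\eta+a)\,2.2\varepsilon\le11\eta\varepsilon$. Hence $\|Z_T\|\le1.12\varepsilon$, and
$$\|E_T\|\le\frac{\|Z_T\|}{1-\|Z_T\|}\le1.01\|Z_T\|\le2\varepsilon.$$
Neither threshold in the definition of $\tau$ is crossed at time $T$, so $T<\tau$. If every example has been used, the first term of (5) vanishes and $\|E_T\|\le1.01\cdot11\eta\varepsilon\le100\lambda\varepsilon^2$. ∎

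Appendices A and B use no positivity. They remain valid for complex matrices, with complex atoms and with $^T$ denoting the ordinary transpose. We use this in Appendix G.

## C Proof of Theorem 2

We first find a region that no sequence of examples can leave.

**Lemma 2.** *If $|m_t|=r\ge5$, then $|(I-u_tm_t^T)x|^2\ge(1-2/r^2)|x|^2$ for every $x$. If $\Psi(M):=\sum_j|Me_j|^{-2}\le1/25$ at some time, then $\|M_t\|\to\infty$ under every continuation.*

*Proof.* Write $i=i_t$ and $b=m_t^Tx$. Then $u_t^Tx=b-x_i$, and
$$|x-bu_t|^2=|x|^2+2bx_i+b^2(|u_t|^2-2)\ge|x|^2-\frac{x_i^2}{|u_t|^2-2}.$$
Since $|u_t|^2-2\ge(r-1)^2-2\ge r^2/2$, the first claim follows.

If $\Psi\le1/25$, the selected column has norm $r\ge5$. It becomes $m_t-r^2u_t$, whose norm is at least $r^2$. The new value of $\Psi$ is therefore at most
$$(\Psi-r^{-2})(1+3r^{-2})+r^{-4}\le\Psi-\tfrac12r^{-2}.$$
Thus the condition persists and $\sum_t|m_t|^{-2}$ converges from then on. Hence $\|M_{t-1}\|\ge|m_t|\to\infty$. ∎

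**The initialization.** Fix $0<\gamma<1/2$ and let $n$ be large. Put $k=n-1$ and $\delta=(1+\gamma)/\log n$, and define the real $k\times k$ matrix
$$P_{ts}=\frac{\sin\pi\delta}{k\sin(\pi(t-s+\delta)/k)}=\frac1k\sum_{r=1}^ke^{\mathrm i\delta(\theta_r-\pi)}e^{\mathrm i\theta_r(t-s)},\qquad\theta_r=\frac{(2r-1)\pi}k.$$
The second expression diagonalizes $P$ in an orthonormal basis. So $P$ is orthogonal and $\|P-I\|\le\pi\delta$. The first expression gives $P_{tt}=1-o(1)$ and
$$P_{ts}\ge\frac{\sin\pi\delta}{\pi(t-s+1)}\qquad(s<t).\tag{6}$$

Let $o_t\in\mathbb R^n$ be row $t$ of $P$, padded with a zero. For numbers $\omega_t\in[1-1/n,1]$ to be chosen below, let $M_0$ have columns
$$\omega_1o_1,\ \dots,\ \omega_ko_k,\ e_n+\omega_1o_1/n.$$
Then $\|E_0\|\le\pi\delta+2/n$.

**The first column grows.** By orthogonality, column $t\le k$ is unchanged until step $t$. That step therefore multiplies $M$ on the left by $\Phi_t=I+\omega_t(e_t-\omega_to_t)o_t^T$. Let $y_t=M_te_1$ and $c_t=o_t^Ty_{t-1}$. Then
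$$y_t=y_{t-1}+c_t(\omega_te_t-\omega_t^2o_t),\qquad c_1=\omega_1,\qquad c_t=\sum_{s<t}\omega_sP_{ts}c_s\quad(t\ge2).$$
All terms of the last sum are positive, and the term $s=1$ gives $c_t\ge n^{-2}$.

Let $h=\lceil n^{1-\gamma/2}\rceil$. For $t>h$, (6) gives
$$\sum_{s=t-h}^{t-1}\omega_sP_{ts}\ge(1+\gamma)(1-\gamma/2)-o(1)\ge1+\gamma/5.$$
By induction, $c_t\ge n^{-2}(1+\gamma/5)^{\lfloor(t-1)/h\rfloor}$. Since $o_k^Ty_k=c_k(1+\omega_kP_{kk}-\omega_k^2)\ge c_k/2$, we get $|y_k|\ge\exp(n^{\gamma/3})$ for every choice of the $\omega_t$.

**The growth spreads to all columns.** Let $b_j=M_ke_j$. For $2\le j\le k$, with $\Phi=\Phi_k\cdots\Phi_{j+1}$,
$$b_j=\Phi(\omega_jo_j+\omega_j^2e_j-\omega_j^3o_j),\qquad y_k=\Phi(y_{j-1}+c_j\omega_je_j-c_j\omega_j^2o_j).$$
None of $\Phi$, $y_{j-1}$ and $c_j$ depends on $\omega_j$, and $\Phi o_j=o_j$. So $y_k^Tb_j$ is a quintic in $\omega_j$ with leading coefficient $c_j\ge n^{-2}$.

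Choose the $\omega_t$ independently and uniformly. The probability that $\omega_j$ lies within $n^{-3}$ of a root of this quintic is at most $10n^{-2}$. By a union bound, some choice gives $|y_k^Tb_j|\ge n^{-17}$ for all $2\le j\le k$. The same bound holds for $b_1=y_k$.

At step $n$ we have $m_n=e_n+y_k/n$, and column $j\le k$ becomes
$$b_j'=b_j-n^{-2}(y_k^Tb_j)y_k.$$
Lemma 2 gives $|b_j|\le2|b_j'|$, so $3|b_j'|\ge n^{-19}|y_k|$. The last column has new norm at least $|m_n|^2$. Thus $\Psi(M_n)<1/25$, which is an open condition on $M_0$. Lemma 2 gives divergence, and $\gamma$ can be taken arbitrarily small. ∎

## D Proof of Theorem 3

(a) Take $\beta=n^{-2}$. For reshuffling, use $\bar T=n$ and $p_t=1/(n-t+1)$. For sampling with replacement, use $\bar T=\lceil3n\log n\rceil$ and $p_t=1/n$; then $\mathbb P(T_1>\bar T)\le n^{-2}$. In both cases $\Lambda$ and $K$ are $O(\log n)$, so Proposition 2 has $\lambda=O(\log\log n)$.

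Suppose that $100\lambda\|E_0\|\le1/8$. Apply Propositions 2 and 1 with $T=\min(T_1,\bar T,\tau)$. With probability at least $1-2n^{-2}$, they give $\|E_{T_1}\|\le100\lambda\|E_0\|^2$.

The sampling starts afresh after each round. With probability at least $1-1/n$, we therefore have $100\lambda\|E_{T_k}\|\le8^{-2^k}$ for all $k\le k_0=\lfloor n/2\rfloor$. For large $n$, this implies $100\lambda_n\|E_{T_k}\|\le2^{-2^k}$ at $k=k_0$. Theorem 1 propagates this inequality to all later $k$ and bounds the iterates within rounds.

(b) Let $b=\lfloor\log n/(2\log\log n)\rfloor$. Let $M_0$ be block diagonal, with $\lfloor n/b\rfloor$ copies of a $b\times b$ matrix from Theorem 2 and the identity on the remaining coordinates. Then $\|E_0\|\le(\pi+o(1))/\log\log n$.

A step changes only the block that contains its example. Under either rule, the first $b$ draws from a given block are its examples in increasing order with probability at least $b^{-b}\ge n^{-1/2}$. These events are independent across blocks. One of them occurs except with probability at most $\exp(-\lfloor n/b\rfloor n^{-1/2})\le1/n$. That block is almost surely sampled infinitely often, so it diverges.

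For the remark in Section 4, conjugate $M_0$ by an independent uniform permutation matrix. Relative to the blocks, the first epoch is then uniform, whatever its original distribution. By averaging, some fixed conjugate diverges with probability at least $1-1/n$. ∎

## E Proof of Proposition 2

We use the matrix Freedman inequality (Tropp, 2011). Consider a martingale of symmetric $d\times d$ matrices that starts at zero. Suppose its increments have largest eigenvalue at most $R$, and its predictable quadratic variation has norm at most $\sigma^2$. Then its largest eigenvalue reaches $x$ with probability at most $d\exp\big(-\frac{x^2/2}{\sigma^2+Rx/3}\big)$.

**Windows.** Put $p=1/(8K^2)$. Greedily split $\{1,\dots,\bar T\}$ into consecutive windows, each of which has $\sum p_t\le p$ or is a single step. Two consecutive windows have total weight above $p$, so there are at most $1+16\Lambda K^2$ windows.

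For $t\le T$, an example $i$, and an earlier step $s$ in the window of $t$, put
$$x_t^1(i,s)=\frac{(u_s)_i}a,\qquad x_t^2(i,s)=\frac{(E_{t-1})_{i_s,i}}a,\qquad x_t^3(i,s)=\frac{(E_{t-1}^Tu_s)_i}{a^2}.$$
These numbers and the event $\{t\le T\}$ are determined before $i_t$ is drawn. For each $r$ and $s$, we have $\sum_ix_t^r(i,s)^2\le1$.

**Depths.** We define depths $d(t)$ recursively. Let $d_t(i)$ be the least integer $k\ge0$ such that the earlier steps $s$ of the window with $d(s)\ge k$ satisfy two conditions:

1. None of them uses example $i$.
2. The sum of $\sum_{r=1}^3x_t^r(i,s)^2$ over them is at most $1/K$.

Set $d(t)=d_t(i_t)$. By the first condition, depth increases strictly along the uses of an example within a window.

Fix a window, and let $N_k$ count its steps $t\le T$ of depth at least $k$. At any step, at most $N_k$ examples violate the first condition at level $k$, and at most $3KN_k$ violate the second. If the window has more than one step, it follows that
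$$\mathbb EN_{k+1}\le4Kp\,\mathbb EN_k\le\tfrac12\mathbb EN_k.$$
A single-step window has depth zero. Hence all depths are less than $K$, except with probability at most $\bar T2^{-K}$.

**Reversed pairs.** Let $B^r$ be the $\bar T\times\bar T$ matrix whose $(t,s)$ entry is $x_t^r(i_t,s)$ when $s<t\le T$ lie in one window and $d(t)\le d(s)<K$. Its other entries are zero. Define $\hat B^r$ in the same way with $d(t)<d(s)<K$. We claim that each of these matrices has norm at most $2$, except with probability at most $\bar T2^{-K}$.

Fix one of them, and let $h_t(i)^T$ be the row $t$ that results if $i_t=i$. The second condition gives $|h_t(i)|^2\le1/K$.

Restrict the matrices $x_t^r$ to the columns $s$ with $d(s)<K$. Then $x_t^1$ and $x_t^3$ have norm at most $1$. The matrix $x_t^2$ has norm at most $\sqrt K$, because each example occurs at most $K$ times among these steps. For each $k<K$, the rows $h_t(i)^T$ with $d_t(i)=k$ form a submatrix of the restricted $x_t^r$, padded with zeros. The other rows vanish. Therefore
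$$\Big\|\sum_ih_t(i)h_t(i)^T\Big\|\le K^2.$$

Let $\Xi_t=h_t(i_t)h_t(i_t)^T$. The matrix $\sum_t\mathbb E_{t-1}\Xi_t$ is block diagonal over the windows, so its norm is at most $pK^2=1/8$. Apply Freedman's inequality to $\sum_t(\Xi_t-\mathbb E_{t-1}\Xi_t)$, with $R=1/K$, $\sigma^2=1/(8K)$ and $x=1$. It gives $\|\sum_t\Xi_t\|\le9/8$, except with probability at most $\bar Te^{-12K/11}$. This proves the claim.

**Conclusion.** With probability at least $1-5\bar T2^{-K}\ge1-\beta$, all depths are less than $K$ and $B^1,\hat B^2,B^3,\hat B^3$ have norm at most $2$. Number the windows from zero, and give step $t$ of window $w$ the label $\ell(t)=Kw+d(t)$. This labeling is admissible, with $q\le K+16\Lambda K^3$.

The order of the labels differs from the order of time only within windows. Comparing entries on the first $T$ steps gives
$$L=(J^TU)^\ell+aB^1-a(\hat B^2)^T,\qquad G=(U^TU)^\ell+a^2B^3-a^2(\hat B^3)^T.$$
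Lemma 1(c) now gives (2). ∎

## F Proof of Theorem 4

We use the paving theorem of Marcus, Spielman and Srivastava (2015). For every $\kappa>0$ there is an integer $r(\kappa)$ with the following property. The indices of any zero-diagonal Hermitian matrix $H$ can be split into $r(\kappa)$ sets whose principal submatrices have norm at most $\kappa\|H\|$. By taking Hermitian real and imaginary parts and a common refinement, the same holds simultaneously for two arbitrary zero-diagonal matrices, with a larger number of sets.

We also need one identity. The rows $g_t^T=m_t^TM_{t-1}$ satisfy $g_t^T=m_t^TM_0-\sum_{s<t}(L+G)_{ts}g_s^T$. Hence
$$M_T=M_0-U(I+L+G)^{-1}(J+U)^TM_0.\tag{7}$$

Given a current residual $E$ and a set $S$ of examples, let $J_S$ have columns $e_i$ for $i\in S$. Put $F=EJ_S$ and $\alpha=\|F\|$. Let $\theta$ be the larger of the norms of the off-diagonal parts of $J_S^TF$ and $F^TF$. In a single pass through $S$, we index steps by their examples.

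**Claim.** *There are absolute constants $\Gamma\ge1$ and $c_0>0$ such that, if $\alpha+\theta\le c_0$, some pass through $S$ has $U=FR$ with $\|R-I\|,\|L\|,\|G\|\le\Gamma\theta$.*

We induct on $|S|$. If $\theta=0$, the columns of $M$ indexed by $S$ are orthogonal, and any order gives $U=F$ and $L=G=0$.

Otherwise, pave $S$ into sets $S_1,\dots,S_r$ on which both off-diagonal parts have norm at most $\theta/8$. Here $r$ is absolute and each $S_b$ is a proper subset. Let $\iota_b$ be the inclusion matrix of $S_b$ in $S$. We process the sets in order. Below, the constants in $O(\cdot)$ depend only on $r$. We choose $\Gamma$ after these constants, and then choose $c_0\le1/\Gamma$ small enough.

We maintain the following invariant: for each unprocessed set $S_b$, the current residual columns have the form $FY_b$ with $\|Y_b-\iota_b\|=O(\theta)$. When $S_b$ is reached, its parameters thus satisfy
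$$\theta_b\le\theta/8+O(\alpha\theta)\le\theta/4,\qquad\alpha_b\le\alpha+O(\alpha\theta)\le\alpha+\theta/2.$$
So $\alpha_b+\theta_b\le c_0$. The induction hypothesis gives a pass with $U_b=FY_bR_b$ and
$$\|R_b-I\|,\ \|L_b\|,\ \|G_b\|\le\Gamma\theta/4\le1/4.$$
By (7), this pass subtracts from each later $Y_{b'}$ the matrix
$$Y_bR_b(I+L_b+G_b)^{-1}(J_{S_b}+FY_bR_b)^T(J_{S_{b'}}+FY_{b'}).$$
We have $J_{S_b}^TJ_{S_{b'}}=0$. The matrices $J_{S_b}^TFY_{b'}$, $J_{S_{b'}}^TFY_b$ and $Y_b^TF^TFY_{b'}$ have norm $O(\theta)$, since each is within $O(\theta)$ of an off-diagonal block of $J_S^TF$ or $F^TF$. The change in $Y_{b'}$ is therefore $O(\theta)$. There are at most $r$ such changes, so the invariant holds with constants independent of $\Gamma$.

For the whole pass, $R=[Y_1R_1\cdots Y_rR_r]$. The same estimates show that $R$, $L$ and $G$ differ by $O(\theta)$ from the direct sums of the $R_b$, $L_b$ and $G_b$, respectively. The three norms in the claim are thus at most $\Gamma\theta/4+O(\theta)\le\Gamma\theta$. This proves the claim.

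For $S=\{1,\dots,n\}$ we have $\alpha=\varepsilon$ and $\theta\le2\varepsilon$. The claim gives $\|L\|,\|G\|\le\Gamma a$, and these bounds pass to leading principal submatrices. Apply Proposition 1 with $\lambda=\Gamma$ and $T=\min(n,\tau)$. ∎

## G Proof of Theorem 5

Write $E_{T_k}=F_k(E_0)$. The entries of $F_k$ are polynomials with integer coefficients.

**The order of vanishing is exactly $2^k$.** Put $S_t=E_t+E_t^T+E_t^TE_t$. Then (1) reads
$$E_t=E_{t-1}-u_te_{i_t}^T(I+S_{t-1}).$$
To first order, $E_t$ is therefore $E_0$ with the used columns set to zero. If $t_j$ is the last use of $j$ in the first round, then
$$E_{T_1}e_j=-\sum_{t=t_j}^{T_1}(S_{t-1})_{i_t,j}\,u_t.$$
So $F_1$ has no constant or linear term. Let $Q_1$ be its quadratic part.

Suppose that every entry of $E_0$ is negative. The first-order parts of $u_t$ and $S_{t-1}$ are then entrywise nonpositive. At $t=T_1$ the example is new, so the first-order parts of $u_t$ and of $(S_{t-1})_{i_t,j}$ are strictly negative. Hence every entry of $Q_1(E_0)$ is negative.

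The same holds for the quadratic part $Q_k$ of each later round. It follows that $Q_k\circ\dots\circ Q_1$ is nonzero and is the lowest homogeneous part of $F_k$. In particular, some entry of $F_k$ has a monomial of degree $2^k$ whose coefficient has modulus at least $1$.

**The Green function is finite almost everywhere.** On the complex ball $\mathbb B=\{\|E\|<1/(800\lambda_n)\}$, define
$$g_k(E)=2^{-k}\log\big(100\lambda_n\|F_k(E)\|\big).$$
These functions are plurisubharmonic. By the complex form of Theorem 1, they decrease to a limit $g\le-\log8$.

The closed polydisc of radius $\rho=1/(1600n\lambda_n)$ lies in $\mathbb B$. By Cauchy's estimate and the preceding step, each $g_k$ is at least $\log\rho$ somewhere on this polydisc. The sets where this happens are compact and nested. They have a common point, so $g\not\equiv-\infty$.

We use two standard facts (see Klimek, 1991). On a domain, a decreasing limit of plurisubharmonic functions is either identically $-\infty$, or plurisubharmonic and finite on a dense set. A subharmonic function on a disc that is not identically $-\infty$ is finite almost everywhere on a diameter.

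Take any polydisc in $\mathbb B$ with real center, and start from a point in it where $g$ is finite. Applying the second fact one coordinate at a time, and then Fubini's theorem, shows that $g$ is finite at almost every real point of the polydisc. Hence $g$ is finite at almost every real point of $\mathbb B$.

At such a point, $2^{-k}\log(1/\|E_{T_k}\|)$ has a finite positive limit. For $k\ge1$ and $T_k\le t\le T_{k+1}$, Theorem 1 gives
$$\tfrac14\|E_{T_{k+1}}\|\le\|E_t\|\le4\|E_{T_k}\|.$$
This proves the first assertion for initializations in $\mathbb B$.

**Other initializations.** A convergent trajectory lies in $\mathbb B$ at some time $T_k$, and the argument above applies to the remaining sequence. Each step (1) is a polynomial map that fixes $M=0$ and has derivative the identity there. So the Jacobian determinant of $F_k$ is a nonzero polynomial, and preimages of null sets under $F_k$ are null. A countable union over $k$ completes the first assertion.

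Under sampling with replacement, the lengths of the rounds are independent and identically distributed with mean $nH_n$. Thus $N(t)/t\to1/(nH_n)$ almost surely, and Fubini's theorem gives the second assertion. ∎
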